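# THE ORACLE COMPLEXITY OF THE NONLINEAR COMPLEMENTARITY PROBLEM WITH A SYMMETRIC POSITIVE DEFINITE ORIENTED MATROID

Claude

*Autonomous unpublished manuscript*

Morris and Todd expressed symmetry and positive definiteness through oriented matroids. Their axioms suffice for the duality theory of convex quadratic programming and for the finiteness of the criss-cross method. We ask whether they also carry the tractability of convex minimization.

For nonlinear complementarity problems given by an evaluation oracle the answer is negative. Consider problems in $n$ variables in which the value at the origin and all Jacobian minors are bounded by $2^L$, the principal minors are at least $2^{-L}$, and the required accuracy is $2^{-L}$, where $L\ge n$. A least index method solves them with $(15nL)^n$ evaluations. We prove that $L^{n-o(1)}$ evaluations are necessary for fixed $n$, and $L^{\Omega(n)}$ for large $L\ge n^5$. This holds for randomized algorithms, even if all Jacobians have the oriented matroid of one known symmetric positive definite matrix. Finally a version for circuits is proved, and deterministic discounted games are reduced to linear complementarity problems whose matrix has the oriented matroid of a linear program.

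## 1. Introduction

Convex quadratic programming (QP) has a combinatorial theory and an analytic one. The first is due to Todd [22] and to Morris and Todd [18], who defined symmetric and positive (semi)definite oriented matroids (OM) and proved the QP duality theorem for them. Klafszky and Terlaky [15] showed that a criss-cross method, guided only by signs and least indices, solves the resulting linear complementarity problem (LCP). Fukuda and Terlaky [10] later removed the symmetry assumption. The analytic theory uses convexity and gives polynomial algorithms, for QP [16] and for convex minimization with an oracle [19].

Finiteness thus does not need symmetry, but one may still hope that symmetry of the signs brings speed. We test this on the class for which Cottle [7] introduced the nonlinear complementarity problem (NCP), the maps whose Jacobians have positively bounded principal minors (see also Gale and Nikaido [11]). If the Jacobians are symmetric matrices, the NCP is a convex minimization problem. With $L$ as above, the ellipsoid method then needs $O(n^2L)$ evaluations [19]. We prove that if only their OM is symmetric, the problem is essentially as hard as with no symmetry at all. For fixed $n$, the least index recursion is then optimal up to a power of $\log L$.

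Exponential oracle bounds are known for Brouwer fixed points [12] and for continuous local search [13], where solutions need not be unique. Contractions in the maximum norm, on the other hand, have polynomial query complexity [6]. The closest earlier work is that of Fearnley, Gordon, Mehta and Savani [8]. They showed that a discrete problem with unique fixed points on nested slices is complete for the class UEOPL. A bound $\exp(\Omega(\log^2 n))$ was recently proved for acyclic unique sink orientations [23]. We know of no published superpolynomial bound for Cottle's class.

Our construction uses two older ideas. Storing a long computation in a few registers is Bennett's pebbling [2], which was applied to search problems in [3, 8, 13]. A graded diagonal scaling that makes leading principal minors dominate appears in Fisher and Fuller [9].

The lower bound concerns nonlinear maps, and the hard maps are exponentially ill conditioned. It does not bound the number of pivots for an OM given by a tableau oracle (see [5]), and it does not settle the complexity of the P-matrix LCP (see [17]). For linear problems we obtain only a reduction from games.

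The second chapter contains the definitions and the Main Theorem. The upper bound is proved in the third chapter and the lower bound in the fourth. The fifth chapter treats circuits and the linear case.

**Oriented matroids of matrices, basic properties.** For general information on OMs see [4]. Let $M$ be a real $n\times n$ matrix. We write $\mathcal M(M)$ for the OM on $\{s_1,\dots,s_n,t_1,\dots,t_n\}$ represented by the columns of $(I,-M)$. Its cycles are the sign vectors of the pairs $(Mz,z)$.

The minor of $M$ with row set $X$ and column set $Y$ is denoted by $M[X,Y]$. The signs of the minors determine $\mathcal M(M)$. Up to sign, each entry in the nonbasic part of a basic tableau of $(I,-M)$ is a quotient of two minors, the empty minor being $1$.

All norms are maximum norms and all logarithms are binary.

## 2. Symmetry and positive definiteness

For matrices, the definitions of [15, 18] take the following form.

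**Definition 2.1.** $\mathcal M(M)$ is *symmetric* if $\mathcal M(M)=\mathcal M(M^T)$. A symmetric $\mathcal M(M)$ is *positive definite* if no $z\neq0$ satisfies $z_i(Mz)_i\le0$ for all $i$.

If $Q$ is a symmetric positive definite matrix and $\mathcal M(M)=\mathcal M(Q)$, then both properties hold. The criss-cross method of [15] then solves every LCP with matrix $M$ by diagonal pivots.

**Definition 2.2.** Let $L\ge n\ge2$ be integers. The class $\mathcal P(n,L)$ consists of the continuously differentiable maps $G:\mathbb R^n\to\mathbb R^n$ such that $\|G(0)\|\le2^L$ and, for every $z$,

(a) all minors of the Jacobian $G'(z)$ have absolute value at most $2^L$;

(b) all principal minors of $G'(z)$ are at least $2^{-L}$.

This is Cottle's condition, with a bound added for $G(0)$ and for the nonprincipal minors. The number $L$ plays the role of the input size.

**Problem NCP.** Given $G\in\mathcal P(n,L)$, find a point within distance $2^{-L}$ of the solution of
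$$z\ge0,\qquad G(z)\ge0,\qquad z^TG(z)=0 .$$

Only oracle calls are counted. For the upper bound a call at $z$ returns $G(z)$. For the lower bound it may return the whole germ of $G$ at $z$, and so all derivatives. Any other computation is free, including the solution of linearized problems.

**Main Theorem.**

(a) *Problem NCP can be solved deterministically with at most $(15nL)^n$ calls.*

(b) *There is an absolute constant $c>0$ with the following property. Suppose that*
$$b=\Big\lfloor \frac{cL}{n^4\log L}\Big\rfloor\ge2 .$$
*Then there are an integer symmetric positive definite matrix $Q$ with all minors positive, and a finite family $\mathcal G\subset\mathcal P(n,L)$ of $C^\infty$ maps, such that:*

(b1) *For all $G\in\mathcal G$, all $z$ and all $X,Y$ of equal size,*
$$\Big|\frac{G'(z)[X,Y]}{Q[X,Y]}-1\Big|\le2^{-n}.$$
*In particular $\mathcal M(G'(z))=\mathcal M(Q)$.*

(b2) *Every randomized algorithm making fewer than $b^n-1$ calls solves Problem NCP with probability at most $2^{-n}$ for some $G\in\mathcal G$.*

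By (b1), every basic tableau of $(I,-G'(z))$ has the signs of the corresponding tableau of $(I,-Q)$. Even its entries agree with those of that tableau, up to relative error $2^{2-n}$.

First let us verify that the problem is well posed. Its solutions are the zeros of $R(z)=\min(z,G(z))$, where the minimum is taken coordinatewise.

**Lemma 2.3.** *If $G$ satisfies* (a) *and* (b) *of Definition 2.2, then $R$ has exactly one zero, and*
$$\|z-z'\|\le2^{3L}\|R(z)-R(z')\|\quad\text{for all } z,z'.$$

**Proof.** For $\delta>0$ let $\pi_\delta(u)=(u+\sqrt{u^2+\delta^2})/2$ and $R_\delta(z)=z-\pi_\delta(z-G(z))$, coordinatewise. Then $R_\delta\to R$ uniformly as $\delta\to 0$. We have $R_\delta'=I-D+DG'$, where $D$ is diagonal with entries in $[0,1]$.

By multilinearity in the rows, $\det R'_\delta$ is a convex combination of principal minors of $G'$. Each cofactor is a convex combination of numbers of absolute value at most $2^L$. Hence $\|(R'_\delta)^{-1}\|\le n4^L\le2^{3L}$.

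Hadamard's theorem [20] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $\mathbb R^n$. So $R_\delta^{-1}$ exists and has Lipschitz constant $2^{3L}$. Letting $\delta\to0$ gives the inequality, and with it uniqueness. The zeros of $R_\delta$ stay bounded, and any limit point of them is a zero of $R$. ∎

## 3. A least index method

Fix $z_{k+1},\dots,z_n$. The NCP formed by $G_1,\dots,G_k$ in the variables $z_1,\dots,z_k$ will be called the *$k$-th subproblem*. Lemma 2.3 applies to it.

As in the criss-cross method, index $k$ is treated only when the conditions of smaller index hold. The pivot is replaced by a bisection step. Nested bisection is a standard device (see [8]), and it is included to show that the lower bound is nearly sharp.

**Algorithm I.** (procedure $\mathrm{Solve}_k$)

*Input:* Values of $z_{k+1},\dots,z_n$.

*Output:* A point $z$ with these last coordinates, and $G(z)$.

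*Rule:*

(1) If $k=0$, call the oracle and return.

(2) Otherwise start with the interval $[0,r_k]$, where $r_k=2^{5L(n+1-k)}$, and perform step (3) $15nL$ times.

(3) Let $z_k$ be the midpoint of the interval and run $\mathrm{Solve}_{k-1}$. If $\min(z_k,G_k(z))<0$, keep the upper half of the interval. Otherwise keep the lower half.

(4) Return the last output of $\mathrm{Solve}_{k-1}$.

**Theorem 3.1.** *$\mathrm{Solve}_n$ solves Problem NCP with $(15nL)^n$ calls.*

**Proof.** The number of calls is clear. Put $\delta_k=2^{-L-10L(n-k)}$ and $r_{n+1}=1$. We show by induction that $\mathrm{Solve}_k$ finds the solution $\zeta$ of the $k$-th subproblem within $\delta_k$. For $k=0$ there is nothing to prove.

The fixed coordinates lie in $[0,r_{k+1}]$. So the residual of the subproblem at the origin is at most $2^L(1+nr_{k+1})\le2^{2L}r_{k+1}$. Lemma 2.3 gives $\zeta_k\in[0,r_k]$.

Let $w(u)$ be the solution of the $(k-1)$-th subproblem for $z_k=u$, and put
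$$\rho(u)=\min\big(u,\;G_k(w(u),u,z_{k+1},\dots,z_n)\big).$$
Lemma 2.3, applied to the two subproblems, gives
$$\|w(u)-w(u')\|\le2^{4L}|u-u'|,\qquad |u-u'|\le2^{3L}|\rho(u)-\rho(u')|.$$
Thus $\rho$ is continuous and injective. It is increasing because $\rho(u)\le u$, and $\rho(\zeta_k)=0$.

By induction, step (3) computes $\rho(u)$ with error at most $2^{2L}\delta_{k-1}$. It can choose the wrong half only if $|u-\zeta_k|\le e$, where $e=2^{5L}\delta_{k-1}$. So $\zeta_k$ always stays within $e$ of the interval.

Since $r_k/e\le2^{15nL}$, the last midpoint is within $2e$ of $\zeta_k$. The error of the output is therefore at most $2^{4L}\cdot2e+\delta_{k-1}\le\delta_k$. ∎

## 4. A family of hard problems

We first construct a map $F$ whose zero encodes the end of a long hidden sequence, and whose Jacobian has all *leading* principal minors close to $1$. Linear transformations will then bring all the other minors under control.

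Let $b,H\ge2$ be integers, $m=b-1$ and $N=b^n-1$. A *line* is a sequence $v(0),\dots,v(N)$ of labels from $\{0,\dots,H-1\}$. Put
$$\eta=\frac{2^{-n}}{16n},\qquad \Lambda=4n+8,\qquad \varepsilon=\frac{\eta}{\Lambda H},\qquad K=\varepsilon^{-m}.$$

**Cutoff functions.** Fix a nonincreasing $C^\infty$ function $\beta$ with $\beta=1$ on $(-\infty,0]$, $\beta=0$ on $[1,\infty)$ and $|\beta'|\le2$. For $1\le i\le n$ let
$$\varphi_i(u)=\beta\big(|u|-(n+1-i)\big),\qquad h_i(u)=\varphi_i(u)+1-\beta\big(|u|-(n+2+i)\big).$$
These functions are smooth, take values in $[0,1]$, and have derivatives of absolute value at most $2$. They have the following properties, where supports are closed.

(c1) $\varphi_i(u)=h_i(u)=1$ for $|u|\le1$, and $h_i(u)=1$ for $|u|\ge2n+3$.

(c2) $\varphi_i(u)=0$ for $|u|\ge n+1$, and $h_i(u)=0$ for $n+1\le|u|\le n+3$.

(c3) If $j<i$, then $\varphi_j=h_j=1$ on $\operatorname{supp}\varphi_i$, and $h_j=1$ on $\operatorname{supp}h_i$.

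**Digits.** Each coordinate of $x\in\mathbb R^n$ serves as a register for $m$ labels. For $i=n,n-1,\dots,1$ and $s=1,\dots,m$ define successively
$$p_i=\sum_{l>i}a_lb^{l-1},\qquad \tau(i,s)=p_i+sb^{i-1},$$
$$c_{i,s}=\Lambda\sum_{r=1}^{s}v(\tau(i,r))\,\varepsilon^r,\qquad \xi_{i,s}=\frac{x_i-c_{i,s}}{\varepsilon^s},\qquad a_i=\#\{s:|\xi_{i,s}|<n+2\}.$$
We put $c_{i,0}=0$. All of these depend on $x$, and $1\le\tau(i,s)\le N$. The label $v(\tau(i,s))$ is called *digit $(i,s)$*. It is *visible* at $x$ if $|\xi_{i,s}|<\Lambda/2$.

Since $\xi_{i,s}=\varepsilon\big(\xi_{i,s+1}+\Lambda v(\tau(i,s+1))\big)$, we have
$$|\xi_{i,s+1}|\le\Lambda\ \Longrightarrow\ |\xi_{i,s}|\le\eta. \tag{1}$$
So the digits counted by $a_i$ are the first $a_i$ digits of register $i$, and the visible digits also form an initial segment. Moreover, in each register at most one $s$ satisfies $1<|\xi_{i,s}|\le\Lambda$.

The *progress* of $x$ is $p(x)=\sum_la_lb^{l-1}$. If it is not zero, it equals $\tau(l,a_l)$ for the least $l$ with $a_l>0$, so it is the index of a visible digit.

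**Definition 4.1.** For $i=1,\dots,n$ let
$$F_i(x)=x_i-\Gamma_i\,\Phi_i\,\Theta_i,$$
where
$$\Gamma_i=\prod_{l>i}\prod_{s=1}^mh_i(\xi_{l,s}),\qquad \Phi_i=\prod_{j<i}\varphi_i\big(KF_j(x)\big),$$
$$\Theta_i=c_{i,1}+\sum_{s=1}^{m-1}(c_{i,s+1}-c_{i,s})\,\varphi_n(\xi_{i,s}).$$

The target $\Theta_i$ involves at most one digit more than $x_i$ already holds. The factor $\Phi_i$ hides it until all equations of smaller index are nearly satisfied. The factor $\Gamma_i$ switches it off while a higher register acquires a digit. Note that $0\le\Theta_i\le2\eta\le1/2$.

Let $x^*$ be defined, from the top register down, by $x_i^*=c_{i,m}$. At this point all $a_i=m$, $\Gamma_i=1$ and $\Theta_i=c_{i,m}$. Induction on $i$ gives $\Phi_i=1$ and $F(x^*)=0$. Digit $(1,m)$ at $x^*$ is the last label $v(N)$.

**Lemma 4.2.** *The map $F$ is $C^\infty$. Every leading principal minor of $F'(x)$ is within $2^{-n}/4$ of $1$. Every minor of $F'(x)$ has absolute value at most $B_1=2^n(n!)^2K^{2n}$.*

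**Proof.** Fix $x$. Let $k$ be the largest index such that $|\xi_{k,s}|=n+2$ for some $s$, and let $k=1$ if there is none. By downward induction, $p_l$ and $c_{l,s}$ are constant near $x$ for all $l\ge k$.

If $i<k$, then by (c2) a factor $h_i(\xi_{k,s})$ of $\Gamma_i$ vanishes near $x$. Hence $F_i$ is the $i$-th coordinate function there. If $i\ge k$, then near $x$ the function $\Gamma_i$ is a smooth function of $x_{i+1},\dots,x_n$, and $\Theta_i$ is a smooth function of $x_i$. Smoothness of $F$ follows by induction on $i$.

Differentiation gives
$$dF_i=\sum_{j<i}\alpha_{ij}\,dF_j+\sum_{l\ge i}u_{il}\,dx_l .$$
For $i\ge k$ we have $u_{ii}=1-\Gamma_i\Phi_i\Theta_i'$, and for $i<k$ the relation is $dF_i=dx_i$.

By the remark after (1), at most one term of $\Theta_i$ has a nonzero derivative. Since $c_{i,s+1}-c_{i,s}\le\eta\varepsilon^s$, we get $|u_{ii}-1|\le2\eta$. The same remark and $\Theta_i\le1/2$ give $|u_{il}|\le K$ for $l>i$. Also $|\alpha_{ij}|\le 2K\Theta_i\le K$.

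Thus $F'=(I-\alpha)^{-1}U$, where $\alpha$ is strictly lower triangular and $U$ is upper triangular. The leading principal minor of order $r$ equals $u_{11}\cdots u_{rr}$, which is within $4n\eta=2^{-n}/4$ of $1$.

The minors of $(I-\alpha)^{-1}$ are, up to sign, complementary minors of $I-\alpha$. So the minors of both factors are at most $n!K^n$ in absolute value, and the Cauchy–Binet formula gives the bound $B_1$. ∎

The next lemma shows that a call advances along the line by at most one step. A *test* is a question of the form "is $v(t)=u$?".

**Lemma 4.3.** *Given $x$, the visible digits and $p(x)$ can be found by at most $nm$ tests. The germ of $F$ at $x$ is determined by these data and, if $p(x)<N$, by the single label $v(p(x)+1)$.*

**Proof.** Treat the registers from the top down, and the digits of each register in increasing order. Suppose that $p_i$ and $c_{i,s-1}$ are known. Digit $(i,s)$ is visible if and only if it lies at distance less than $1/2$ from $(x_i-c_{i,s-1})/(\Lambda\varepsilon^s)$. One test decides this. At the first invisible digit we pass to the next register. In this way we find all $a_i$ and the index $k$ of the previous proof.

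For $i<k$ the germ of $F_i$ is known. Let $i\ge k$, and assume that the germs of $F_1,\dots,F_{i-1}$ are known. Then the germ of $\Phi_i$ is known. So is that of $\Gamma_i$, because by (c1) the factors belonging to invisible digits equal $1$ near $x$.

Put $a=a_i$. By (c2), $\varphi_n(\xi_{i,s})$ vanishes near $x$ for $s>a$. Hence $\Theta_i$ involves only the digits $(i,s)$ with $s\le a+1$. We are done unless $a<m$ and digit $(i,a+1)$ is invisible.

In that case this digit enters $F_i$ multiplied by $\Gamma_i\Phi_i\varphi_n(\xi_{i,a})$, the last factor being omitted if $a=0$. If at $x$ one of the cutoff functions in this product has its argument outside its support, then the product vanishes near $x$, and again we are done. So suppose that every argument lies in the corresponding support. Then the following hold at $x$ for all $j<i$.

(i) $\Phi_j=1$, by (c3).

(ii) $h_j(\xi_{l,s})=1$ for all $l>i$ and all $s$, by (c3).

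(iii) $h_j(\xi_{i,s})=1$ for all $s$. For $s<a$ this follows from (1), for $s=a$ from (c3), and for $s>a$ from invisibility.

We claim that $\xi_{j,m}\in\operatorname{supp}\varphi_i$ for $j=i-1,\dots,1$. Assume this for the registers strictly between $j$ and $i$. By (c3) and (1), their factors in $\Gamma_j$ equal $1$. Together with (i)–(iii) this gives $F_j=x_j-\Theta_j$.

With the higher registers fixed, $x_j-\Theta_j$ is a strictly increasing function of $x_j$, since $|\Theta_j'|\le2\eta$. By (1) it equals $\xi_{j,m}/K$ whenever $|\xi_{j,m}|\le\Lambda$. As $KF_j\in\operatorname{supp}\varphi_i\subset(-\Lambda,\Lambda)$, it follows that $\xi_{j,m}=KF_j$. This proves the claim.

By (c2) and (1), the claim gives $a_j=m$ for all $j<i$. Therefore
$$p(x)+1=p_i+ab^{i-1}+(b^{i-1}-1)+1=\tau(i,a+1),$$
and the missing digit is $v(p(x)+1)$. ∎

**Passing to a symmetric oriented matroid.** Let $V=(i^{\,j-1})_{i,j=1}^n$. All minors of this Vandermonde matrix are positive integers [21], and they are at most $B_0=n!\,n^{n^2}$. Put
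$$E=2^{3n+3}B_0^2B_1,\qquad W=V\operatorname{diag}(E^{n-1},\dots,E,1),\qquad Q=WW^T,$$
$$G(z)=W\,F\big(W^T(z-E\mathbf 1)\big),$$
where $\mathbf 1$ is the all-ones vector. The matrix $Q$ is integral, symmetric and positive definite, and it does not depend on the line.

**Lemma 4.4.** *All minors of $Q$ are positive, and $G$ satisfies* (b1). *If $L\ge2n^2\log E$, then $G\in\mathcal P(n,L)$, and $v(N)$ can be read off, without tests, from any answer to Problem NCP.*

**Proof.** We have $G'=WJW^T$, where $J$ is a Jacobian of $F$. Let $|X|=|Y|=r\ge1$, and write $e(P)=\sum_{j\in P}(n-j)$. The Cauchy–Binet formula gives
$$G'[X,Y]=\sum_{|P|=|P'|=r}V[X,P]\,V[Y,P']\,E^{e(P)+e(P')}J[P,P'].$$
The only $r$-set maximizing $e$ is $P_0=\{1,\dots,r\}$. With $\omega=V[X,P_0]\,V[Y,P_0]\,E^{2e(P_0)}\ge1$ we obtain
$$\big|G'[X,Y]/\omega-J[P_0,P_0]\big|\le4^nB_0^2B_1/E=2^{-n}/8 .$$
By Lemma 4.2, $G'[X,Y]/\omega$ is within $\frac38\,2^{-n}$ of $1$. The same computation with $J=I$ shows that $Q[X,Y]/\omega$ is within $\frac18\,2^{-n}$ of $1$. This proves the first two assertions.

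It also shows that all minors of $G'$ lie between $1/2$ and $2B_0^2E^{n(n-1)}\le E^{n^2}$. The entries of $W$ are at most $E^n$, and $\|F(x)-x\|\le1/2$, so $\|G(0)\|\le E^{2n+2}$. Hence $G\in\mathcal P(n,L)$.

The entries of $W^{-1}$ have absolute value at most $B_0$, and $\|x^*\|\le1/2$. So $z^*=E\mathbf 1+W^{-T}x^*$ is positive. Since $G(z^*)=0$, it is the unique solution of the NCP.

If $\|z-z^*\|\le2^{-L}$, then $x=W^T(z-E\mathbf 1)$ satisfies $|x_1-x_1^*|\le nE^n2^{-L}\le\varepsilon^m$. By (1), successive rounding as in Lemma 4.3 recovers all digits of $x_1^*$. The last of them is $v(N)$. ∎

**Theorem 4.5.** *Part* (b) *of the Main Theorem holds.*

**Proof.** Take $H=b^{3n}$, and let $\mathcal G$ consist of the maps $G$ obtained from all lines with $v(0)=0$. Then $\log K=O(mn\log b)$ and $\log E=O(n^2\log n+n\log K)$. Hence
$$2n^2\log E\le Cn^4b\log(nb)$$
for an absolute constant $C\ge1$. Put $c=1/C$. For $b$ as in the Main Theorem we have $nb\le L$, so the right hand side is at most $L$. Lemma 4.4 gives $\mathcal G\subset\mathcal P(n,L)$ and (b1).

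For (b2), choose $v(1),\dots,v(N)$ independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic algorithm making at most $N-1$ calls.

Consider an *imitated run*. Its $k$-th call is answered by the procedure of Lemma 4.3, except that every test with index $t\ge k$ receives the answer "no". The progress found in this call is then at most $k-1$, so the answer depends only on $v(1),\dots,v(k)$. Consequently the tests made in the $k$-th call depend only on $v(1),\dots,v(k-1)$. Each forced "no" is therefore wrong with probability at most $1/H$. The output of the imitated run is independent of $v(N)$, so it yields $v(N)$ with probability at most $1/H$.

If no forced answer is wrong, the imitated run is the real run. By Lemma 4.4, the success probability is thus at most
$$\frac{nm(N-1)+1}{H}\le\frac{b^{2n}}{b^{3n}}\le2^{-n}. \qquad ∎$$

Theorems 3.1 and 4.5 prove the Main Theorem. For fixed $n$ the number of calls needed lies between $\Omega((L/\log L)^n)$ and $O(L^n)$. For large $L\ge n^5$ it is $L^{\Theta(n)}$. Both statements hold for the whole class $\mathcal P(n,L)$, and also for its subclass with constant symmetric positive definite OM.

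## 5. Modification and a special case

### 5.1. Maps given by circuits

The oracle can be replaced by an explicit description. An instance of the *sink-of-verifiable-line* problem [3] consists of a bit string $u_0$, an integer $N_0$ in binary, and circuits Succ and Ver. It is promised that, for $t\le N_0$, Ver accepts $(t,u)$ exactly when $u=\mathrm{Succ}^t(u_0)$. The task is to find $\mathrm{Succ}^{N_0}(u_0)$.

Bitansky, Paneth and Rosen [3] proved that this problem has no polynomial algorithm, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions.

**Theorem 5.1.** *Sink-of-verifiable-line reduces in polynomial time to Problem NCP for $C^1$ maps $G\in\mathcal P(n,L)$ satisfying* (b1) *with an explicit symmetric positive definite $Q$. Here $n$ and $L$ are polynomially bounded, and $G$ and $G'$ can be evaluated exactly at rational points in polynomial time.*

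**Proof.** Take $b=2$ and the least $n\ge2$ with $2^n-1\ge N_0$. Let $H$ be the number of bit strings of the length of $u_0$, and put $v(t)=\mathrm{Succ}^{\min(t,N_0)}(u_0)$. Use $\beta(u)=1-3u^2+2u^3$ on $[0,1]$. Lemmas 4.2–4.4 remain valid with $C^1$ in place of $C^\infty$, and $L=\lceil2n^2\log E\rceil$ is polynomially bounded.

A test is one evaluation of Ver. The label $v(p(x))$ is either $u_0$ or visible, so at most one evaluation of Succ gives $v(p(x)+1)$.

It remains to bound the sizes of the numbers. If $\Phi_i\ne0$, then (c3) gives $\Phi_j=1$, and hence $F_j=x_j-\Gamma_j\Theta_j$, for all $j<i$. So the recursion in Definition 4.1 causes no repeated growth, and every $F_i$ has polynomial size. The Jacobian is obtained from $F'=(I-\alpha)^{-1}U$. ∎

### 5.2. Linear problems

The LCP of a dual pair of linear programs has a matrix of the form $\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}$. Its OM is the linear programming case of [15]. We show that a matrix with such an OM can encode a game.

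A *deterministic discounted game* is given by a digraph with $d$ vertices, each having an outgoing arc, by signs $\sigma_i=\pm1$ on the vertices, by rewards $r_a$ on the arcs, and by a discount factor $0<\lambda<1$. Adding a constant, we may assume that all $r_a>0$. The *value* is the unique vector $y$ such that $y_i$ is the maximum (if $\sigma_i=1$) or the minimum (if $\sigma_i=-1$) of $r_a+\lambda y_j$ over the arcs $a=(i,j)$.

Quasi-polynomial algorithms for these games have been announced (see [17]), but we know of no polynomial one. They were reduced to the P-matrix LCP in [14]. Mean payoff games were reduced to linear programs over a nonarchimedean field in [1]. The following reduction combines numbers of polynomial size with the sign pattern of a linear program.

**Theorem 5.2.** *From a deterministic discounted game one can compute in strongly polynomial time a solvable LCP, every solution of which contains the value. Its matrix $M$ satisfies $\mathcal M(M)=\mathcal M(M_0)$, where $M_0$ is the matrix of a dual pair of linear programs.*

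**Proof.** Let $A_\lambda$ be the vertex–arc matrix whose column for $a=(i,j)$ is $\sigma_i(e_i-\lambda e_j)$. With $\mu=1/(d+2)$ put
$$M=\begin{pmatrix}0&A_\lambda^T\\-A_\mu&0\end{pmatrix},\qquad M_0=\begin{pmatrix}0&A_\lambda^T\\-A_\lambda&0\end{pmatrix}.$$

Expand a minor of $A_\lambda$ along rows and columns with at most one nonzero entry, as long as this is possible. Either the minor vanishes for all $\lambda$, or the remaining matrix has exactly two nonzero entries in each row and column and splits into cycles. The determinant of a cycle has the form $\pm(\lambda^k-\lambda^l)$. So every minor is zero or, up to a fixed sign, a product of factors $\lambda$ and $\lambda^k-\lambda^l$. Its sign is therefore the same for all $\lambda\in(0,1)$.

Each minor of $M$ is zero because of the block structure or, up to a fixed sign, is the product of a minor of $A_\lambda$ and a minor of $A_\mu$. Hence $\mathcal M(M)=\mathcal M(M_0)$.

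The variables of the LCP are $x_a\ge0$ and $y_i\ge0$. Write
$$f_i=\sum_{a=(i,j)}x_a,\qquad g_i=\mu\sigma_i\sum_{a=(k,i)}\sigma_kx_a .$$
The right hand side is chosen so that the nonnegative variables complementary to $x_a$ and $y_i$ are
$$s_a=\sigma_i(y_i-\lambda y_j-r_a),\qquad w_i=\sigma_i(1+g_i-f_i).$$

Consider a solution. If $f_i>0$, then $s_a=0$ for some arc leaving $i$. So $y_i>0$, and hence $f_i=1+g_i$. Thus $f_i\le1+|g_i|$ for all $i$. Since $\sum|g_i|\le\mu\sum f_i$, we get
$$\sum_i|g_i|\le\frac{\mu d}{1-\mu}<1 .$$
Suppose that $f_i=0$. Then $w_i\ne0$, which forces $\sigma_i=1$ and $y_i=0$. This contradicts $s_a\ge0$ for the arcs leaving $i$. So every vertex has an outgoing arc with $s_a=0$, and $y$ is the value.

Conversely, let $y$ be the value, and let $x$ be supported on one optimal arc leaving each vertex. Then $g$ is a linear function of $f$ with $\ell_1$ operator norm at most $\mu$. The system $f=\mathbf 1+g$ therefore has a solution, and the estimate above shows that it is positive. This gives a solution of the LCP. ∎

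Thus an algorithm that is polynomial in the bit size for all rational LCPs having the OM of a convex QP would solve deterministic discounted games in polynomial time.
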